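# Two Phases of Free Energy and Parsing in Stochastic Context Free Grammar on a Long Sentence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stochastic Context Free Grammar in Chomsky normal form, with uniformly distributed tree shape and positive rule probabilities. The data are consecutive symbols of one very long sentence. On the order of $\sqrt L$ constituents of a text of length $2L$ cross its middle, and we prove that whether they are visible depends on the grammar. Suppose the binary rules are within a small absolute relative distance of a product form. Then, for any numbers of nonterminals and terminals, past and future share finite mutual information. The Bayes and variational free energies exceed their entropy rate term by $O(\log L)$, and no parser finds more than $O(L^{1/4})$ crossing constituents on average. In another explicit region of grammars, with sufficiently large alphabets, all these quantities have order $\sqrt L$. Both regions have nonempty interior.

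## 1 Introduction

Stochastic Context Free Grammar (SCFG) is preferred to Hidden Markov Model (HMM) in language and RNA analysis because it expresses nested dependence between distant symbols. Its free energy has been studied for $n$ sentences of one fixed length. In that setting the Bayes free energy has leading term $\lambda\log n$ [14, 15], and Hosino, Watanabe and Watanabe [11] studied the corresponding variational coefficient. However, any distribution on strings of a fixed length is also generated by a large HMM. To see what nesting adds, the sentence must be long.

A long sentence raises two questions. Does the free energy keep its logarithmic form? Can the large constituents be inferred from the string? The number of constituents that cross a given point is unbounded, so one might expect any coupling between their two sides to transmit unbounded information. We prove that this is false for all sufficiently weak grammars in the model of [11], and true for an explicit region of strong grammars.

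Related transitions have been predicted in physics. Bundschuh and Hwa solved an RNA model with one designed structure and no sequence disorder [5]. For random sequences they argued that weak disorder leaves the structure "molten", using a two-replica calculation with independent pair energies, together with numerical evidence [6]. Transitions in random grammars are studied in [8, 10], and two-point correlations of SCFG in [13]. Subextensive entropy is related to learning in [3], and its square root growth is known in linguistics as Hilberg's law [7]. We know of no earlier proof of the weak phase for an open set of finite grammars.

The weak phase is the difficult part. We use a second moment expansion of the kind familiar from directed polymers [4] and hidden renewal processes [12]. In those problems the path is independent of the environment under the reference law. Here the symbols that carry distant dependence also reveal part of the local tree, and this information could accumulate from scale to scale.

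We control it by an induction. If several adjacent phrases can be mistaken for one phrase at all smaller scales, then distant dependence is invisible. If distant dependence is invisible, the same mistake is possible at the next scale.

## 2 SCFG

The grammar has $K$ nonterminals and $M$ terminals. An internal node with label $i$ gives its children the labels $(j,k)$ with probability $a^i_{jk}$. A leaf with label $i$ emits $m$ with probability $b_{im}$. We write $\theta=(a,b)$. As in [11], all binary trees with a given number of leaves have equal weight.

Let the sentence length tend to infinity, and give the number $0$ to a uniformly chosen leaf. The tree around this leaf has the following limit [1].

- The ancestors $v_1,v_2,\ldots$ of leaf $0$ form the *spine*.
- An ancestor of leaf $t$ is *waiting* at $t$ if $t$ lies under its left child. The $v_s$ are waiting at $0$ independently with probability $1/2$.
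- The other child of each $v_s$ is the root of an independent *free tree*, in which every node is a leaf or has two children with probability $1/2$.

For positive $a$, the labels down the spine form a stationary Markov chain. The emitted sequence $(X_t)_{t\in\mathbb Z}$ is stationary. The free trees to the right of the spine, called the *right trees*, produce $X_1,X_2,\ldots$. A *constituent* is the interval of leaves under a node.

We record some facts about the shape. The number of leaves of a free tree has generating function $f(z)=1-\sqrt{1-z}$. Suppose leaf $n\ge1$ lies in right tree number $x+1$ and has $y$ waiting ancestors within that tree. Then
$$H_n:=y-x-1=\sum_{t=1}^n(\xi_t-1),\qquad x=-\min_{0\le t<n}H_t .$$
Here $\xi_t$ counts the internal nodes with leftmost leaf $t$. The $\xi_t$ are independent and geometric, with mean $1$ and variance $2$.

Consider the nonempty prefixes of a free tree whose last leaf has $y$ waiting ancestors. Their other ancestors form $y+1$ runs, and each of them carries a complete free tree. The generating function of these prefixes is therefore
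$$\tfrac z2\,2^{-y}(1-f/2)^{-y-1}=z(f/z)^{y+1}.$$
It equals $1$ at $z=1$. Thus for each $y$ the prefixes form a probability distribution, under which the runs are independent and geometric, as on the spine. The law of $(x,y)$ is
$$p_n(x,y)=[z^{n+y}]f^{x+y+1}=\frac{x+y+1}{m}\binom m{n+y}2^{-m},\qquad m=2n+y-x-1,$$
for $x<n$. Stirling's formula gives
$$\Pr(x=i),\ \Pr(y=i)\le \frac C{\sqrt n},\qquad \mathbb E(x+y)\le C\sqrt n,\qquad p_n(x,y)\le\frac{C(x+y+1)}{n^{3/2}}. \tag{1}$$
It also gives $p_n(x,y)\asymp1/n$ when $x+y\asymp\sqrt n$ and $n$ is large.

## 3 Bayesian Learning and Variational Approximation

The learner observes $X=X_1^L$. The hidden variable $Y$ is the labelled tree formed by the paths from these leaves to their lowest common ancestor, together with the children of the nodes on those paths. Let $h$ be the entropy rate of the true process and $\varphi$ the prior. The Bayes and variational [2] free energies are
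$$F(L)=\mathbb E\Big[-\log\int p(X|\theta)\varphi(\theta)\,d\theta\Big]-Lh,$$
$$\overline F(L)=\mathbb E\Big[\inf_{q,r}\int\sum_Yq(Y)r(\theta)\log\frac{q(Y)r(\theta)}{p(X,Y|\theta)\varphi(\theta)}\,d\theta\Big]-Lh .$$
For a learner who knows the true parameter, $F(L)$ reduces to
$$E(L)=H(X_1^L)-Lh=I(X_1^L;X_{-\infty}^0).$$

A *parser* knows the true parameter, reads $X_{-L+1}^L$, and outputs a nested family of intervals $[i,j]$ with $-L<i\le0<j\le L$. Let $J(L)$ be the largest expected number of true constituents in the output of a parser. The expected number of true constituents of this form has order $\sqrt L$.

## 4 Main Result

We use the following conditions.

**(A1)** The true parameter has positive entries. The learning machine has the same $K$ and $M$. The prior density is positive and continuous at the true parameter, as Dirichlet priors are.

**(A2) Weak rules.** For some probability vector $\pi$, the true rules satisfy $|a^i_{jk}-\pi_j\pi_k|\le\frac\epsilon2\pi_j\pi_k$ for all $i,j,k$.

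**(A3) Strong rules.** Nonterminals and terminals are pairs of colours from $\{1,\ldots,q\}$, and $a\ge(1-\epsilon)a^\circ$, $b\ge(1-\epsilon)b^\circ$ entrywise. Under $a^\circ$, a node labelled $(i_1,i_2)$ draws a uniform colour $e$ and gives both children the label $(e,i_1)$. Under $b^\circ$, a leaf emits its label.

**Theorem 1.** *There are absolute constants $\epsilon_0>0$ and $C$ such that the following holds under (A1).*

*(i) If (A2) holds with $\epsilon\le\epsilon_0$, then*
$$E(L)\le C\epsilon,\qquad J(L)\le CL^{1/4},\qquad 0\le F(L)\le\overline F(L)\le\frac d2\log L+O(1),$$
*where $d=K(K^2-1)+K(M-1)$.*

*(ii) If (A3) holds with $\epsilon+1/q\le\epsilon_0$, then $E(L)$, $J(L)$, $F(L)$ and $\overline F(L)$ are all $\Theta(\sqrt L)$.*

The rest of this section is the proof.

### 4.1 Reduction and the strong phase

We first show that
$$E(L)\le F(L)\le\overline F(L)\le E(L)+\tfrac d2\log L+O(1). \tag{2}$$
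The first two inequalities express the nonnegativity of Kullback information. For the third, take for $q(Y)$ the posterior under the true parameter $\theta^*$. Take for $r$ the prior restricted to the ball of radius $L^{-1/2}$ around $\theta^*$.

By (1) and its mirror image, $Y$ has $O(L)$ nodes on average. The law of its root label is smooth in $\theta$. Hence the Kullback information between the laws of $(X,Y)$ is $O(L|\theta-\theta^*|^2)=O(1)$. That of $r$ relative to $\varphi$ is $\frac d2\log L+O(1)$. This proves (2).

The text $X_1^L$ depends on the past only through the root labels of $x+1$ right trees, and $x$ is independent of the past and of the root labels. Thus $E(L)\le\mathbb E(x+1)\log K=O(\sqrt L)$. Likewise $J(L)=O(\mathbb E(x+1))$.

It remains to prove the lower bounds in (ii). Under (A3), each node is independently *faulty* with probability $\epsilon$, and otherwise follows $a^\circ$ or $b^\circ$. Say that $[i,j]$ *matches* if the first colour of $X_i$ equals the second colour of $X_j$. A *nest* is a family of intervals $[i_l,j_l]$ with
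$$-L<i_k<\cdots<i_1<i_0=1,\qquad 0=j_0<j_1<\cdots<j_k\le L.$$
It is *tight* if the product of its $2k$ gaps is at most $e^{Ak}$. Since $\sum_{g\ge1}g^{-2}<e^{1/2}$, there are at most $e^{(2A+1)k}$ tight nests.

Suppose $v_{2s-1}$ is waiting, $v_{2s}$ is not, both side trees are single leaves, and none of these four nodes is faulty. Then the constituent of $v_{2s}$ matches. These events are independent and have probability $(1-\epsilon)^4/16$. The gaps between successive occurrences have tails $O(t^{-1/2})$, and hence bounded logarithmic mean. Choose $A$ large and $k=\lfloor c\sqrt L\rfloor$ with $c$ small. For large $L$, a tight nest of matching intervals then exists with probability at least $2/3$.

Fix the shape. Call $[i,j]$ *accidental* if the parent of $i$ is not the grandparent of $j$. It can then match only if one of the five nodes involved is faulty or two independent colours agree. This has probability at most $5\epsilon+1/q$.

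An interval of a nest shares such nodes with at most nine others. So the probability that some tight matching nest has at least $k/2$ accidental intervals is at most
$$e^{(2A+1)k}(5\epsilon+1/q)^{k/20}\le e^{-k}.$$
Every non-accidental interval other than $[0,1]$ is a constituent. A parser that outputs any tight matching nest therefore shows $J(L)\ge ck$.

If the two halves of the text come from independent trees, all intervals are accidental. A tight matching nest then exists with probability at most $e^{-k}$. Data processing gives $E(L)\ge2k/3-\log2$, which proves (ii).

### 4.2 Stack and units

Assume (A2) with $\epsilon\le1/100$. Write $a^i_{jk}=(1-\epsilon)\pi_j\pi_k+\epsilon\tilde a^i_{jk}$, so that $\frac12\le\tilde a^i_{jk}/(\pi_j\pi_k)\le\frac32$. Each internal node is independently *active* with probability $\epsilon$ and then uses $\tilde a$. An inactive node gives its children independent labels from $\pi$.

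The *stack* at time $t$ has one symbol for each ancestor waiting at $t$, lowest first. The symbol of an inactive node is $\star$. The symbol of an active node is the conditional law of its right child's label, given its own label and that of its left child. This law is at most $3\pi$.

Let $Z$ be the stack at time $0$. By the *past* we now mean the labelled spine, its active nodes, and everything to its left. Given $Z$, the right trees are independent of each other and of the past.

Cut $Z$ after each $\star$. The pieces $\sigma_1,\sigma_2,\ldots$, called *tags*, are i.i.d., because labels start afresh below an inactive node. Their lengths satisfy $\Pr(|\sigma|=r)=(1-\epsilon)\epsilon^{r-1}$. The trees of $\sigma_i$ produce a string $U_i$, called a *unit*, and $X_1^\infty=U_1U_2\cdots$. Let $P_\sigma$ be the law of a unit with tag $\sigma$, and put $P=\mathbb EP_\sigma$.

For measures on strings, products denote concatenation and $\|\cdot\|$ is the $\ell^1$ norm. Joining two trees under an inactive root shows $P_\star P_\star\le3P_\star$. Hence $P_\sigma\le9^{|\sigma|-1}P_\star$, and $P/P_\star=1+O(\epsilon)$ uniformly. So $g_\sigma=P_\sigma/P-1$ satisfies
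$$\mathbb E_\sigma g_\sigma(w)=0,\qquad\sum_wP(w)g_\sigma(w)=0,\qquad\mathbb E\|g_\sigma\|_\infty^2\le C\epsilon. \tag{3}$$

We use the following laws of strings.

- $G_u=P^u$ is the law of $u$ units, and $G=\sum_{u\ge0}G_u$.
- $G_x^Z$ is the law of the first $x$ right trees, given $Z$.
- $\Xi_n$ is the law of $X_1^n$.
- $A_y$ is the law of a prefix with $y$ waiting ancestors, with root label drawn from $\pi$.

Take any $x$ consecutive symbols in the stack of such a prefix. On the event that the last of them is $\star$, they are distributed as the first $x$ symbols of $Z$ on the same event. The two laws therefore differ by $O(\epsilon)$.

### 4.3 Blocks and good scales

A *scale* is a number $k\in\{1,8,64,\ldots\}$. Put $z_k=1-\big(\frac{1-\epsilon}{k-\epsilon}\big)^2$, so that $\mathbb Ez_k^{|U|}=1-1/k$. Give each unit an independent uniform variable in $[0,1]$, and call the unit *$k$-marked* if this variable exceeds $z_k^{|U|}$.

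A *$k$-block* is the string formed by the $N$ units before the first $k$-marked one. Thus $N+1$ is geometric with mean $k$, and the block has law $k^{-1}z_k^{|w|}G(w)$. Let $\|\cdot\|_{k,p}$ be the $L^p$ norm for this law. Given $w$, a factorization $w=U_1\cdots U_N$ has probability proportional to $\prod_iP(U_i)$, whatever $k$ is. We write $\langle\cdot\rangle_w$ for this posterior mean.

For $k<k'$, cutting a $k'$-block at its $k$-marked units gives
$$w=B_0V_1B_1\cdots V_TB_T. \tag{4}$$
The $B_t$ are $k$-blocks. The $V_t$ are units that are $k$-marked but not $k'$-marked. The variable $T+1$ is geometric with mean $k'/k$. All of these are independent.

Take $k'=8k$. Let $Q$ be the law of the string $V_1B_1V_2$ and $Q'$ the law of $V_1$. For a constant $c_0\in(0,1)$ to be chosen in Lemma 5, put $\mathcal G=\{w:Q'(w)\ge c_0Q(w)\}$. The scale $k$ is **good** if $Q(\mathcal G)\ge63/64$. This says that three consecutive pieces can usually be mistaken for one.

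For every function $\Phi$ of the list of pieces in (4),
$$\mathbb E\big|\Phi-\mathbb E[\Phi|w]\big|^2\ge c_1\mathbb E\Big[1_{\mathcal G}(V_1B_1V_2)\,\big|\Phi(B_0,V_1,B_1,V_2,B_2)-\Phi(B_0,V_1B_1V_2,B_2)\big|^2\Big], \tag{5}$$
where $c_1>0$ depends only on $c_0$. To see this, keep only $T=1$ and $T=2$ on the left. For $T=1$, replace $Q'$ by the smaller measure $c_01_{\mathcal G}Q$. The two lists then have the same concatenation, and $|u-m|^2+|v-m|^2\ge|u-v|^2/2$ applies.

From here on, constants may depend on $c_0$ unless they are called absolute.

**Lemma 1.** *There is $\alpha\in(0,1/2)$ with the following property. Suppose all scales below $R$ are good, and let $k\le R$ be a scale. Let $g_1,\ldots,g_j$ have $P$-mean zero and satisfy $|g_l|\le1$. For $0=i_0<i_1<\cdots<i_{j+1}=u+1$, put $d_l=i_{l+1}-i_l$. Then*
$$\Big\|\Big\langle1_{N=u}\prod_{l=1}^jg_l(U_{i_l})\Big\rangle\Big\|_{k,2}\le C^{j+1}(u+1)^{-\alpha}\prod_{l=0}^jd_l^{\alpha-1}, \tag{6}$$
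$$\Big\|\Big\langle1_{N\ge i_j}\prod_{l=1}^jg_l(U_{i_l})\Big\rangle\Big\|_{k,2}\le C^j\prod_{l=0}^{j-1}d_l^{\alpha-1}, \tag{7}$$
$$\big\|\langle1_{N=u}-1_{N=u+1}\rangle\big\|_{k,2}\le C(u+1)^{-2}. \tag{8}$$

*Proof.* **Step 1: a gain over square root growth.** Put $[\psi]_k=\max(\|\psi\|_{k,2},\frac12\|\psi\|_{k,4})$. Let $k$ be good, and let the complex function $\psi$ have mean zero and $[\psi]_k\le1$. Take $\Phi=\sum_t\psi(B_t)$ in (4), with $k'=8k$. Then
$$\mathbb E|\Phi|^2\le8,\qquad\mathbb E|\Phi|^4\le16\,\mathbb E(T+1)+3\,\mathbb E(T+1)^2\le512.$$
The difference in (5) is $\psi(B_1)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $\|\psi\|_{k,4}^2/8\le1/2$ to its second moment. Hence
$$\|\mathbb E[\Phi|w]\|_{8k,2}^2\le(8-c_1)\|\psi\|_{k,2}^2+c_1/2\le8-c_1/2 .$$
Also $\frac12\,512^{1/4}<\sqrt8$. So there is $\lambda\in(0,1/4)$ with
$$\big[\mathbb E[\Phi|w]\big]_{8k}\le(1-3\lambda)\sqrt8\,[\psi]_k. \tag{9}$$
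Define $\alpha$ by $8^\alpha=(1-\lambda)\sqrt8$.

**Step 2: uncertainty of the count.** A small $\eta\le1/4$ will be fixed in Step 3, depending only on $\lambda$. After that we choose a small $\tau\in(0,\eta]$. For $\omega\in[-\pi,\pi]$, put
$$\zeta=e^{i\omega+\tau|\omega|},\qquad\phi(w)=\langle\zeta^N\rangle_w.$$
Let $\kappa(\omega)$ be the least scale $k\ge8$ with $k|\omega|\ge\eta$, and let $\kappa(0)=\infty$. We claim that for $k\le R$,
$$\|\phi-1\|_{k,4}+|\zeta-1|\le C\eta\quad(1<k<\kappa(\omega)),\qquad|\zeta|\,\|\phi\|_{k,4}\le\rho\quad(k\ge\kappa(\omega)), \tag{10}$$
where $C$ is absolute and $\rho<1$. The first bound follows from the geometric law of $N$.

For the second, first let $\tau=0$. Apply (5) at the scale $k=\kappa(\omega)/8$ to $\Phi=e^{i\omega T}\prod_t\phi(B_t)$. We have $|\Phi|\le1$ and $\mathbb E[\Phi|w]=\phi(w)$. The difference in (5) has modulus
$$|\phi(B_0)|\,|\phi(B_2)|\,|e^{i\omega}\phi(B_1)-1|.$$
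If $k=1$, the blocks are empty and this is at least $c\eta$. Otherwise $\eta/8\le k|\omega|<\eta$, and $|\mathbb E\phi(B_0)|\ge3/4$. With $N$ the count of $B_1$, the inequality $\sin t\ge t-t^2/2$ gives
$$\mathbb E\big[1_{\mathcal G}\sin(|\omega|(N+1))\big]\ge k|\omega|(1-\sqrt2/8-\eta)\ge\eta/16 .$$
In both cases $\|\phi\|_{\kappa,4}^4\le\|\phi\|_{\kappa,2}^2\le1-c\eta^2$, where $\kappa=\kappa(\omega)$.

Since $\kappa|\omega|\le8\pi$, a small positive $\tau$ changes $|\zeta|\|\phi\|_{\kappa,4}$ by $O(\tau)$. This proves (10) at the scale $\kappa$. Splitting into $\kappa$-blocks and applying Jensen's inequality extends it to larger scales.

**Step 3: products.** Fix $\omega_0,\ldots,\omega_j$. Let $D(U)$ be the bidiagonal matrix with $D_{ll}=\zeta_l$ and $D_{l-1,l}=g_l(U)$. Put $\Pi(w)=\langle D(U_1)\cdots D(U_N)\rangle_w$. By (4),
$$\Pi(w)=\mathbb E[\Pi(B_0)D(V_1)\Pi(B_1)\cdots\Pi(B_T)\mid w]. \tag{11}$$
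Let $W_{rs}(k)$ be the product of the numbers $\min(k,\kappa(\omega_l))^\alpha$, $r\le l\le s$, with one largest factor omitted. It is at least $1$, is nondecreasing in $k$, and satisfies $W_{rl}W_{ls}\le W_{rs}$. We prove, by induction on $n=s-r\ge1$, that
$$\|\Pi_{rs}\|_{k,4}\le\beta_nW_{rs}(k)\quad(k\le R),\qquad1\le\beta_n\le C^n. \tag{12}$$
For a large constant $C_1$, put
$$S_n=C_1^n+\sum_{m\ge2}C_1^m\sum_{\substack{n_1+\cdots+n_m=n\\ n_i\ge1}}\beta_{n_1}\cdots\beta_{n_m},\qquad\kappa=\min(\kappa(\omega_r),\kappa(\omega_s)).$$

*Scales up to $\kappa$.* Let $8k\le\min(\kappa,R)$, and expand the $(r,s)$ entry of (11) with $k'=8k$. Given $T$, the factors are independent, and their diagonal entries have $L^4$ norm at most $1+C\eta$. Since $T+1$ is geometric with mean $8$, for small $\eta$ we have
$$\Big\|\binom{2T+1}m(1+C\eta)^{2T+1}\Big\|_4\le C^m.$$
So the terms that contain no factor $\Pi_{rs}(B_t)$ have total norm at most $\frac12S_nW_{rs}(k)$.

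In the other terms, replace all diagonal factors by $1$. By (10), this changes their sum by at most $C\eta[\Pi_{rs}]_k$, with $C$ absolute. Fix $\eta$ so that $C\eta\le\lambda$. What remains is $\sum_t\Pi_{rs}(B_t)$.

To apply (9) we must centre $\Pi_{rs}$. Removing the first unit of a block shows that, on the indices $r,\ldots,s$,
$$\mathbb E\Pi=k^{-1}\big(I-\mathbb E[z_k^{|U|}D(U)]\big)^{-1}.$$
The sums converge absolutely, because these entries are already known to be integrable at scale $k$. We have $|\mathbb E[z_k^{|U|}g_l(U)]|\le1/k$. We also have $|1-(1-1/k)\zeta_l|\ge c/k$, by considering the modulus when $|\omega_l|\le1/k$ and the argument otherwise. Hence $|\mathbb E\Pi_{rs}|\le C^n$, and (9) yields
$$[\Pi_{rs}]_{8k}\le(1-2\lambda)\sqrt8\,[\Pi_{rs}]_k+S_nW_{rs}(k).$$
In this range $W_{rs}(8k)\ge8^\alpha W_{rs}(k)$, and $[\Pi_{rs}]_1=0$. Therefore $[\Pi_{rs}]_k\le\lambda^{-1}S_nW_{rs}(k)$ for $k\le\min(\kappa,R)$.

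*Scales above $\kappa$.* Suppose $\kappa=\kappa(\omega_r)<k$. The other case is the same, read from the right. Split the $k$-block into $\kappa$-blocks, and group the terms by the first piece in which the index leaves $r$.

By (10), $t$ block–unit pairs before this piece contribute a factor $\rho^t$. By lack of memory, what follows any unit $V$ in (4) is an independent $k$-block, and we leave that block unsplit. Jensen's inequality, applied to each group separately, gives
$$\|\Pi_{rs}\|_{k,4}\le C\sum_{t\ge0}\rho^t\big(\|\Pi_{rs}\|_{\kappa,4}+S_nW_{rs}(k)\big).$$

Thus we may take $\beta_n=C_2S_n$. The generating function of this sequence satisfies
$$\beta(t)=C_2\Big(\frac{C_1t}{1-C_1t}+\frac{C_1^2\beta(t)^2}{1-C_1\beta(t)}\Big).$$
It is analytic at $0$ by the implicit function theorem. This proves (12).

**Step 4: coefficients.** The expression in (6) is the coefficient of $\prod_l\zeta_l^{d_l-1}$ in the polynomial $\Pi_{0j}(w)$. As in singularity analysis [9], apply Cauchy's formula on the contours $\zeta(\omega)$. Use $\kappa(\omega)\le C/|\omega|$ and
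$$\int|\omega|^{-\alpha}e^{-\tau d|\omega|}\,d\omega\le Cd^{\alpha-1}.$$
Omitting any one factor instead of the largest can only increase $W_{0j}$. Omit the factor of the longest gap. Its integral is at most $C(j+1)/(u+1)$, and (6) follows.

For (7), set $\omega_j=0$ and omit its factor. For (8), take the coefficients of $(1-\zeta)\phi$, using (10). ∎

### 4.4 The stack and the height are hidden

Given the tags, the first $u$ units have density
$$\prod_{i\le u}(1+g_{\sigma_i}(U_i))=\sum_{S\subset\{1,\ldots,u\}}\prod_{i\in S}g_{\sigma_i}(U_i) \tag{13}$$
with respect to independent units of law $P$. By (3), terms with different $S$ are orthogonal in the tags. When Lemma 1 is applied, a set of size $j$ contributes a factor $(C\epsilon)^j$ to the mean square.

Since $2\alpha-2<-1$, singling out the longest gap gives
$$\sum_{d_0+\cdots+d_j=u+1}\prod_ld_l^{2\alpha-2}\le C^j(u+1)^{2\alpha-2},\qquad\sum_{d_0+\cdots+d_{j-1}>r}\prod_ld_l^{2\alpha-2}\le C^j(r+1)^{2\alpha-1}. \tag{14}$$
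We take $\epsilon$ small enough for the resulting geometric series in $j$ to converge.

By the *limit regime* we mean any sequence of grammars and scales with $\epsilon\to0$ and $R\to\infty$, in which all scales below $R$ are good.

**Lemma 2.** *In the limit regime, for each fixed $\Lambda$:*

*(a) $\|G_u-G_{u'}\|\to0$ uniformly for $u,u'\in[R/\Lambda,\Lambda R]$ as $|u-u'|/R\to0$;*

*(b) $\sum_{x\le\Lambda R}\mathbb E\|G_x^Z-G_x\|=o(R)$.*

*Proof.* By (8), and by (6), (13) and (14), respectively,
$$\sum_wz_R^{|w|}|G_u-G_{u+1}|(w)\le\frac{CR}{u^2},\qquad\mathbb E\sum_wz_R^{|w|}|P_{\sigma_1}\cdots P_{\sigma_u}-G_u|(w)\le\frac{CR\sqrt\epsilon}u .$$
For $u\le\Lambda R$ the variable $|w|/R^2$ is tight, so the weights do not affect convergence to zero. This gives (a).

If the $x$-th stack symbol is the $u$-th star, then $G_x^Z=P_{\sigma_1}\cdots P_{\sigma_u}$. Each $u$ arises from one $x$, and $x-u=o(R)$ in probability. The other values of $x$ form an expected fraction $\epsilon$. Discarding an arbitrarily small fraction of small indices and using (a) gives (b). ∎

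Next we consider a window of fixed length $n$. Let $u$ be the number of units before the one containing leaf $n$. Given $x$, it is binomial with parameters $x$ and $1-\epsilon$. For $1\le\Delta\le n^{1/4}$, put $s=\lceil\sqrt n/\Delta\rceil$.

Let $\mathcal O$ consist of $X_1^n$, the first $y$ symbols of the stack at time $n$, and $\lfloor u/s\rfloor$. It determines the approximate height
$$\widetilde H=y-\frac{s\lfloor u/s\rfloor}{1-\epsilon},\qquad\|H_n-\widetilde H\|_2\le C\sqrt n/\Delta. \tag{15}$$

**Lemma 3.** *Suppose all scales below $R\ge8$ are good. For $n\le R^2$ and $r\ge0$,*
$$\mathbb E\big\|\mathrm{Law}(\mathcal O|Z)-\mathrm{Law}(\mathcal O|\sigma_1,\ldots,\sigma_r)\big\|\le C\Delta^{-1}+C\Delta^3\sqrt\epsilon\,(r+1)^{\alpha-1/2}.$$

*Proof.* Discard the outcomes with $y<s$, with $u<s$, or with $\lfloor u/s\rfloor>\Delta^2$. By (1), their probability is $O(1/\Delta)$.

Refine $\mathcal O$ by separating the string $w$ of the first $u$ units from the rest. Let $o$ be the remaining string together with the $y$ stack symbols. Let $P'_\sigma(o)$ be the probability that a unit with tag $\sigma$ begins with $o$. Put $P'=\mathbb EP'_\sigma$ and $g'_\sigma=P'_\sigma/P'-1$.

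Joining the trees that $o$ meets by a right-branching chain of inactive nodes does not change $o$. Hence $P'_\sigma\le9^{|\sigma|}P'_\star$ and $\mathbb E\|g'_\sigma\|_\infty^2\le C\epsilon$.

Let $I$ be one of the retained intervals of $s$ values of $u$. Given the tags, the probability of $(w,o)$ and $u\in I$ is
$$G(w)P'(o)\sum_{u\in I}\Big\langle1_{N=u}\prod_{i\le u}(1+g_{\sigma_i}(U_i))\Big\rangle_w\big(1+g'_{\sigma_{u+1}}(o)\big).$$
Expand the sum as in (13). Subtracting its conditional mean given the first $r$ tags leaves the sets $S=\{i_1<\cdots<i_j\}$ with $i_j>r$.

Choose a scale $k\le R$ with $\max(8,\sqrt n)\le k\le8\sqrt n$. Since $u\ge s$ on $I$, we have $\sum_{u\in I}(u+1)^{-\alpha}d_j^{\alpha-1}\le C$. So (6) bounds the term of $S$ by $C^j\prod_{l<j}d_l^{\alpha-1}$ times the supremum norms of its functions. This includes the contribution of $g'$, for which $i_j=u+1$.

By (14), the root mean square over the tags is therefore bounded, uniformly in $o$, by a function of $w$ whose $\|\cdot\|_{k,2}$ norm is at most $C\sqrt\epsilon(r+1)^{\alpha-1/2}$.

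The stack size within one free tree is a nonnegative martingale with mean $1$. Hence the $o$ of any given length with $y\ge s$ have total $P'$-mass at most $C/s$. On $|w|\le n$, the measure $G$ is at most $Ck$ times the block law. Each $I$ thus contributes the above norm multiplied by $Ck/s\le C\Delta$. There are at most $\Delta^2$ intervals. ∎

**Lemma 4.** *In the limit regime, let $n\asymp R^2$, and let $\mathcal D$ be a fixed rectangle. Then*
$$\mathbb E\big|\Pr((x,y)\in R\mathcal D\mid X_1^n)-\Pr((x,y)\in R\mathcal D)\big|\to0 .$$

*Proof.* Put $r(n)=\lceil n^{1/4}\rceil$. Let $2n\,v(n)$ be the mean conditional variance of $H_n$, given $X_1^n$ and the first $r(n)$ tags at times $0$ and $n$. Thus $v(n)\le1$. We first show that
$$\min_{n\le R^2}v(n)\to1. \tag{16}$$

Let $\gamma>0$ be small in terms of $\alpha$, and let $n\le R^2$ be large. Cut $[1,n]$ into $m=\lceil n^\gamma\rceil$ intervals. They have length $n'=\lfloor n/m\rfloor$, except that the last takes the remainder. For each interval, record:

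- its string;
- its $\widetilde H$, formed with $\Delta=n^{4\gamma}$ and clipped to $[-\sqrt n,\sqrt n]$;
- the first $r(n')$ tags at its right end, or $r(n)$ tags for the last interval.

By (1), these tags are determined by the interval's $\mathcal O$, except with probability $O(r(n)/\sqrt{n'})$. Apply Lemma 3 with $r=r(n')$. On average, the law of a record given its whole past is within $O(n^{-4\gamma})$ of its law given the $r(n')$ tags at its left end.

The records, together with the $r(n)$ initial tags, are therefore within $O(n^{-3\gamma})$ of a Markov chain with the latter transition laws. In that chain, the variables $\widetilde H$ are conditionally independent given all strings and tags. By (15), each of the first $m-1$ has mean conditional variance at least $2n'(v(n')-O(n^{-4\gamma}))$. The error from clipping is smaller than every negative power of $n$.

The sum of the $\widetilde H$ is bounded by $m\sqrt n$. Passing back from the chain to the true law thus changes its least mean square estimation error by $O(m^2n^{1-3\gamma})$. This sum is within $O(n^{1/2-3\gamma})$ of $H_n$ in $L^2$. Forgetting the intermediate tags can only increase the error. Hence
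$$v(n)\ge v(n')-Cn^{-\gamma}.$$
Iterate until the length is at most a large constant $n_0$. The total loss is $O(n_0^{-\gamma})$.

For lengths at most $n_0$, we have $v\to1$ as $\epsilon\to0$. Indeed, without active nodes the symbols and tags are independent of the shape. Since $n_0$ is arbitrary, (16) follows.

Now let $n\asymp R^2$. Cut $[1,n]$ in the same way, but let $m$ and $\Delta$ tend to infinity slowly, with $m(\Delta^{-1}+\Delta^3\sqrt\epsilon)\to0$. By Lemma 3 with $r=0$, we may treat the pairs (string, $\widetilde H$) of the intervals as independent, at a cost $o(1)$ in total variation.

Draw a second copy $\widetilde H'$ of each $\widetilde H$, conditionally independently given its string. By (15) and (16), the two have variances $(2+o(1))n'$ and covariance $o(n')$. By (15), their total drift is $o(\sqrt n)$ and Lindeberg's condition holds. By the functional central limit theorem, their partial sum processes converge to two independent Brownian motions.

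Up to $o(\sqrt n)$ in probability, $(x,y)$ is a continuous function of such a process, and its limit law has a density. So the event $\{(x,y)\in R\mathcal D\}$ is asymptotically uncorrelated with its copy. Their covariance is the variance of the conditional probability of the event, which proves the lemma. ∎

### 4.5 Closing the induction

**Lemma 5.** *There is an absolute $c_0$ such that every scale is good when $\epsilon$ is sufficiently small.*

*Proof.* Fix any $c_0$. Consider a sequence with $\epsilon\to0$ in which all scales below $R$ are good. We show that at scale $R$, uniformly in sets $\mathcal E$ of strings,
$$Q(\mathcal E)\le\tfrac1{200}+C_*Q'(\mathcal E)+o(1), \tag{17}$$
where $C_*\ge1$ is absolute. Only the $o(1)$ term depends on $c_0$.

We may then choose $c_0=1/(200C_*)$. If the lemma failed, we could take $R$ to be the first scale that is not good, along a sequence with $\epsilon\to0$. Then (17) would give $Q(\mathcal G^c)\le1/100+o(1)$, a contradiction.

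*Marking one or two leaves.* Put $z=z_R$ and $z'=z_{8R}$. We have $Q'(w)=\frac{8R}7(z'^{|w|}-z^{|w|})P(w)$ and $z'-z\asymp R^{-2}$. Therefore
$$Q'(w)\le CR^{-1}z'^{|w|}|w|P_\star(w),\qquad Q'(w)\ge c_\Lambda R^{-3}\binom{|w|}2P_\star(w)\quad(|w|\le\Lambda R^2). \tag{18}$$

Marking one leaf of a free tree gives $|w|P_\star(w)=\sum_a\Psi_a(w)$. Here $\Psi_a$ is the law of a prefix with $a$ waiting ancestors, followed by its $a$ remaining trees. Thus
$$Q(w)\le CR^{-3}z'^{|w|}\sum_{a,u,y}\Psi_aG_u\Psi_y(w).$$
The terms with an index above $\Lambda R$ have total mass $O(e^{-c\Lambda})$. Also $Q(|w|>\Lambda R^2)=O(1/\Lambda)$. Fix an absolute $\Lambda$ for which these two errors total less than $1/400$.

By Lemma 2(b), we may replace $\Psi_a$ by $A_aG_a$ and $\Psi_y$ by $A_yG_y$. Up to these errors and $o(1)$, this gives $Q\le CR^{-3}\Sigma_1$, where
$$\Sigma_1=\sum_{a,x,y\le2\Lambda R}A_aG_xA_yG_y .$$

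A tree with two marked leaves consists of a prefix with $a$ waiting ancestors, then $x<a$ complete trees, then a prefix with $y$ waiting ancestors, then $y$ trees, and finally $a-x-1$ trees. The root symbol of the second prefix is $\star$ with probability $1-\epsilon$.

Apply Lemma 2(b) to each of the three forests, using the last remark of Section 4.2. By (18), on $|w|\le\Lambda R^2$ and up to mass $o(1)$, we get $Q'\ge c_\Lambda R^{-3}\Sigma_2$, where
$$\Sigma_2=\sum_{\substack{a,x,y\le2\Lambda R\\x<a}}A_aG_xA_yG_{a-x-1+y}.$$

*Forgetting the middle counts.* We claim that in both sums $G_xA_y$ may be replaced by $\sum_np_n(x,y)\Xi_n$, at a cost $o(R^3)$.

By Lemma 2(b), we may first replace it by the joint law of $(X_1^n,x,y)$, summed over $n$. By (1), all but an arbitrarily small fraction of the mass has $n/R^2$ in a compact subset of $(0,\infty)$.

Partition the range of $(x,y)$ into squares of side $\delta R$. For each $a$, discard the squares that meet the boundary of the summation range. On each other square, freeze the index of the last factor $G$. By Lemma 2(a), the relative error tends to zero with $\delta$.

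Lemma 4 now permits the replacement on each square. Unfreeze the index and let $\delta\to0$. This proves the claim when $R\to\infty$. For bounded $R$, all the replacements above hold directly, because the probability of meeting an active node tends to zero.

*Comparison.* Both sums now have the form $\sum_{a,n,e}m_i(a,n,e)A_a\Xi_nG_e$. Consider the range
$$a,e\in[R/\Lambda',2\Lambda R],\qquad n\in[R^2/\Lambda',\Lambda'R^2].$$
By (1), we can fix an absolute $\Lambda'$ so that, for $R\ge\Lambda'$, the mass of $CR^{-3}m_1$ outside this range is less than $1/400$. Inside the range, for $R$ above an absolute $R_0$,
$$m_1\le\sum_xp_n(x,e)\le\frac CR,\qquad m_2\ge\sum_{0\le t\le R/(2\Lambda')}p_n(a-1-t,e-t)\ge\frac cR .$$
These constants are absolute, so (17) holds for $R\ge R_0$.

For each of the finitely many smaller scales, $Q$ and $Q'$ are within $o(1)$ of their versions with $\epsilon=0$. In those versions $Q/Q'$ is a finite function of the length alone, independent of the grammar. Enlarging $C_*$ gives (17) for these scales too. ∎

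### 4.6 Proof of the weak phase

Lemma 1 now holds at all scales, with absolute constants. The first $k$-block is independent of what follows it, and its count $N$ tends to infinity in probability with $k$. Jensen's inequality and (7) therefore give
$$\Big\|\mathbb E\Big[\prod_{l=1}^jg_l(U_{i_l})\,\Big|\,X_1^\infty\Big]\Big\|_2\le C^j\prod_{l<j}d_l^{\alpha-1}. \tag{19}$$

The text $X_1^L$ depends on the past only through $\sigma_1^L$. Mutual information is at most the $\chi^2$ divergence from the product law. By (13), (14) and (19),
$$E(L)\le I(\sigma_1^L;X_1^\infty)\le\sum_{j\ge1}(C\epsilon)^j\le C'\epsilon .$$
With (2), this proves the statements on free energy.

It remains to bound $J(L)$. Let $t_m$ be the last leaf of right tree $m$, and put
$$\mu_m=\max_t\Pr(t_m=t\mid X_1^\infty,\sigma_1^L).$$
Attach an independent fair sign $s_t$ to every terminal. The enlarged grammar still satisfies (A2).

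Fix a unit $u\le L$, its tag $\sigma$, and one of its trees, with overall index $m$. Define
$$g(U)=(1+g_\sigma(U))\,\mathbb E[\text{sign of the last leaf of this tree}\mid U,\sigma].$$
This function has mean zero and is bounded by $C9^{|\sigma|}$.

Let $\mathbb E_0$ refer to the law under which tags and units are independent. Let $\ell$ be the likelihood ratio of $(X_1^\infty,\sigma_1^L)$ with respect to this law. Then
$$\ell\sum_t\Pr(t_m=t\mid X_1^\infty,\sigma_1^L)\,s_t=\mathbb E_0\Big[g(U_u)\prod_{i\le L,\ i\ne u}(1+g_{\sigma_i}(U_i))\,\Big|\,X_1^\infty,s,\sigma_1^L\Big].$$
The mean square of the left side over the signs is at least $(\ell\mu_m)^2$. Expanding the right side and using (19), we obtain
$$\mathbb E\sum_{m\text{ in unit }u}\mu_m\le C\chi_u,\qquad\chi_u^2=\sum_{S\ni u}C^{|S|}\epsilon^{|S|-1}\prod_{l<|S|}d_l^{2\alpha-2}.$$
By (14), $\sum_{u>r}\chi_u^2\le C(r+1)^{2\alpha-1}$. Cauchy–Schwarz on dyadic intervals gives
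$$\sum_{m\le r}\mathbb E\mu_m\le Cr^\alpha\qquad(r\le L). \tag{20}$$

Each interval of a nested family is the shortest one with its left end, or the shortest one with its right end. Condition (A2) is invariant under reflection, so it suffices to count the first kind. Such intervals provide at most one guess for the right end of each spine constituent.

The past determines the left end of that constituent, and also the index $m$ for which its right end is $t_m$. The guess is therefore correct with conditional probability at most $\mathbb E[\mu_m\mid\text{past},X_1^L]$.

Except with probability $O(L^{-2})$, only indices $m\le C\sqrt L\log L$ have $t_m\le L$, and each of them serves at most $C\log L$ spine nodes. A nested family has at most $2L$ intervals. By (20),
$$J(L)\le C+C\log L\,(\sqrt L\log L)^\alpha\le C'L^{1/4},$$
because $\alpha<1/2$. This completes the proof of Theorem 1. ∎

## 5 Discussion

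First, both phases occur in one learning machine. Take $K=M=q^2$ with $q$ large, and interpolate between uniform rules and a positive grammar satisfying (A3). The allowed rules and the law of the tree shape never change. Nevertheless the free energy changes from $O(\log L)$ to $\Theta(\sqrt L)$. By (2), variational Bayes stays within $O(\log L)$ of Bayes throughout.

Second, the theorem measures how much an HMM misses. For an HMM with $n\ge2$ states, the maximum of $p(w|\text{state})$ over states has sum at most $n$ over the strings $w$ of length $L$. Its loss per symbol therefore exceeds $h$ by at least $(E(L)-\log n)/L$.

Under (ii), taking $L=C\log^2n$ gives an excess loss of at least $c/\log n$. Under (i), the excess losses of the Markov approximations of order $m$ are decreasing and summable. They are thus $o(1/m)$, which is $o(1/\log n)$ for $n=M^m$ states.

Third, the weak phase is typical for a large Dirichlet hyperparameter. Draw the true binary rules from the symmetric Dirichlet prior of [11], with $\phi_0\ge C\log K$ and $K\ge2$. Concentration of gamma variables shows that (A2) holds with $\epsilon=\epsilon_0$ and uniform $\pi$, with probability at least $1-1/K$.

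We have not located the boundary between the phases or proved that it is sharp. The constants and the exponent $1/4$ are not optimized. Grammars in which the tree shape depends on the labels are not covered.

## 6 Conclusion

For SCFG with uniform tree shape, observed along one long sentence, we proved the existence of two phases. Under sufficiently weak rules, the unbounded stack transmits bounded information, and every parser misses almost all constituents that cross a given point. In an explicit region of strong rules, a positive fraction of them can be recovered, and they add a term of order $\sqrt L$ to the free energy.

## References

1. D. Aldous, "Asymptotic fringe distributions for general families of random trees", *Annals of Applied Probability*, vol. 1, 1991.
2. H. Attias, "Inferring parameters and structure of latent variable models by variational Bayes", *Proc. UAI*, 1999.
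3. W. Bialek, I. Nemenman and N. Tishby, "Predictability, complexity, and learning", *Neural Computation*, vol. 13, 2001.
4. E. Bolthausen, "A note on the diffusion of directed polymers in a random environment", *Communications in Mathematical Physics*, vol. 123, 1989.
5. R. Bundschuh and T. Hwa, "RNA secondary structure formation: a solvable model of heteropolymer folding", *Physical Review Letters*, vol. 83, 1479, 1999.
6. R. Bundschuh and T. Hwa, "Statistical mechanics of secondary structures formed by random RNA sequences", *Physical Review E*, vol. 65, 031903, 2002. See also arXiv:cond-mat/0106029.
7. Ł. Dębowski, *Information Theory Meets Power Laws*, Wiley, 2021.
8. E. DeGiuli, "Random language model", *Physical Review Letters*, vol. 122, 128301, 2019.
9. P. Flajolet and A. Odlyzko, "Singularity analysis of generating functions", *SIAM Journal on Discrete Mathematics*, vol. 3, 1990.
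10. A. Giorlandino, E. De Giuli and S. Goldt, "Phase structure of the Random Language Model", arXiv:2606.28103, 2026.
11. T. Hosino, K. Watanabe and S. Watanabe, "Free energy of stochastic context free grammar on variational Bayes", *Proc. ICONIP*, 2006.
12. D. Levin, R. Pemantle and Y. Peres, "A phase transition in random coin tossing", *Annals of Probability*, vol. 29, 2001.
13. H. Lin and M. Tegmark, "Critical behavior in physics and probabilistic formal languages", *Entropy*, vol. 19, 299, 2017.
14. S. Watanabe, "Algebraic analysis for nonidentifiable learning machines", *Neural Computation*, vol. 13, 2001.
15. K. Yamazaki and S. Watanabe, "Generalization errors in estimation of stochastic context-free grammar", *Artificial Intelligence and Soft Computing*, 2005.
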